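\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Unif}{\mathrm{Unif}(0,1)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Rooney Rule for a Random Group Is Optimal in the Long Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rooney Rule reserves a place on a shortlist for a member of a designated group. Celis, Hays, Mehrotra, and Vishnoi proved that, over repeated selections, it leads a panel to unlearn its implicit bias at a rate that does not depend on the number of applicants. In their model the bias is a single number, the affected group is known, and feedback is noiseless. This leaves open whether a comparable rule can remove biases that the policy maker cannot name, and how much utility must be given up to do so.

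We answer both questions. We let the bias be an arbitrary function of a candidate's features. The panel may learn in any way that keeps its total squared error on the candidates it shortlists below some value $D$. In this setting, every rule based on fixed groups can fail for a number of rounds exponential in the pool size. The Rooney Rule succeeds, however, when it is applied to a \emph{random group of random size}. This rule uses no demographic labels, scores, or outcomes. For uniform utilities and a fixed shortlist size, it reduces the bias against all groups at once and loses $O(\sqrt{DT\ln(T/D)})$ utility in $T$ rounds, for every pool size. We prove a matching lower bound for large pools, valid even for a planner who sees all the data and makes every decision. Optimality up to a constant factor extends to every bounded utility distribution with a nonincreasing density, with an explicit rate.
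\end{abstract}

\section{Introduction}

A selection panel learns only about the people it selects. If it undervalues some kind of candidate, it rarely selects one, and so it rarely sees the evidence that would correct it. The Rooney Rule interrupts this cycle. In its $\ell$-th order form, it requires $\ell$ of the $k$ shortlisted candidates to come from a designated group.

Kleinberg and Raghavan~\cite{KR} showed that the rule can raise the utility of a single selection by a biased panel. Celis, Hays, Mehrotra, and Vishnoi~\cite{CHMV} studied repeated selections. Their panel multiplies the utility of each underrepresented candidate by a factor $\beta\le1$, and revises $\beta$ after seeing how the shortlist performs. Without the rule, learning slows down as the number $n$ of applicants grows. With the rule, the rate is independent of $n$.

Among the limitations of that analysis, its authors list intersecting groups and noisy feedback. Both change the problem. A panel may misjudge a combination of attributes, a kind of school, or a career path that no policy mentions. It can then satisfy a quota by choosing those group members whom it already judges correctly. Noise, in turn, means that many observations are needed, so their cost matters. This cost is the main objection to the rule, and \cite{CHMV} examine it only experimentally. We are led to the following question.

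\begin{quote}
\emph{Can a constraint as simple as the Rooney Rule remove arbitrary, unknown biases at a rate independent of $n$? If so, how does its cost compare with that of the best possible intervention?}
\end{quote}

\subsection{Our contributions}

We show that the Rooney Rule itself suffices, once its designated group is drawn by lottery. In a given round, the policy maker draws a size, draws a uniformly random set of applicants of that size, and applies the rule to this set. The panel still decides which members of the set to shortlist.

\begin{itemize}
\item For any panel that learns from its own selections, and for a broad class of utility distributions, we bound both the utility lost under this rule and the remaining bias against every group (Theorem~\ref{thm:main}). Neither bound depends on $n$.
\item For fixed $k$, the utility bound is optimal up to a constant factor, with no logarithmic gap (Theorem~\ref{thm:lower} and Corollary~\ref{cor:opt}). The comparison is with all selection policies. So, in the worst case, access to labels, scores, and outcomes is worth only a constant factor to the policy maker.
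\item No rule based on fixed groups has such a guarantee (Theorem~\ref{thm:fixed}). Once bias varies within groups, the independence of $n$ found in \cite{CHMV} can turn into an exponential dependence.
\end{itemize}

We also treat small pools when utilities are uniform (Theorem~\ref{thm:small}), and all continuous bounded utility distributions when the policy maker can read the panel's scores (Theorem~\ref{thm:all}).

\subsection{Related work}

\paragraph{Implicit bias.}
Constraints for a single biased selection or ranking are studied in \cite{KR,CMV}. Mehrotra, Pradelski, and Vishnoi~\cite{MPV} show that constraints on individual attributes can be inadequate when groups intersect, and that constraints on the intersections repair this. These works, like \cite{CHMV}, assume that the affected groups are known.

\paragraph{Selection as exploration.}
Komiyama and Noda~\cite{KN} model hiring as a linear bandit with Gaussian features. They analyze a Rooney Rule for known groups, and obtain $\widetilde O(\sqrt T)$ regret with subsidies computed from the hiring data. Li, Raymond, and Bergman~\cite{LRB} study exploration in hiring empirically. Kilbertus et al.~\cite{Kil} argue for randomized decisions when only the outcomes of accepted individuals are seen.

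\paragraph{Bandits with many actions.}
Bounding the regret of a round by its squared prediction error is the method of Foster and Rakhlin~\cite{FR}, who build on Abe and Long~\cite{AL}. Their bound, in our notation and for $k=1$, is $O(\sqrt{nDT})$. The closest results that avoid a dependence on $n$ use smoothed benchmarks~\cite{KLSZ,ZM}. Zhu and Mineiro~\cite{ZM} obtain regret $O(\sqrt{DT/h})$ against the average of the best $h$-fraction of actions. For uniform utilities, this gives $O(D^{1/3}T^{2/3})$ against the best action. Their algorithm uses numerical predictions. We obtain $O(\sqrt{DT\ln(T/D)})$ using only the panel's preferences. In exchange we need two-sided bounds on the fraction of near-optimal actions, where their bound needs only a lower bound.

Such two-sided conditions come from infinitely many-armed bandits~\cite{Berry,WAM,BHJK}. The exponents of $T$ in our examples are known there, and so is the benefit of subsampling arms. In that model there are no features, the same arm can be pulled repeatedly, and the algorithm sees the rewards. Choosing the best of a random subset is also familiar as tournament selection in genetic algorithms~\cite{GD}. To our knowledge, it has not been shown before that randomizing the size of the subset gives minimax-optimal exploration for general predictors.

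\subsection*{Notation}
We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, and $a_+=a\vee0$. For an event $E$, we write $\E[X;E]=\E[X\mathbf 1_E]$. The letter $C$ denotes a universal constant that may change from line to line.

\section{Model}\label{sec:model}

A candidate is described by features $x$, which may include any number of group memberships. The candidate's \emph{latent utility} is $f^*(x)\in[0,1]$. In each round $t=1,\dots,T$, a pool of $n$ candidates is drawn independently from a population $\nu_t$, which may depend on the past. As in \cite{CHMV}, the latent utility of a random candidate has a fixed continuous distribution $\cP$. We scale utilities so that the top of the support of $\cP$ is $1$.

The \emph{shortfall} of a candidate is $G(x)=1-f^*(x)$. Let $F(q)=\Pr[G\le q]$, and let $Q_\cP(u)=\inf\{q:F(q)\ge u\}$ be the corresponding quantile function.

A shortlist $S_t$ of $k$ candidates is chosen in each round. The utility lost over $T$ rounds is the \emph{regret}
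\[
\Reg(T)=\E\sum_{t=1}^T\Big(\max_{|S|=k}\sum_{x\in S}f^*(x)-\sum_{x\in S_t}f^*(x)\Big),
\]
where $S$ ranges over subsets of the $t$-th pool.

\subsection{Implicit bias and learning}

Before the $t$-th pool is drawn, the panel holds an evaluation $f_t$ with values in $[0,1]$. We call $f_t(x)$ the \emph{observed utility} of $x$. The panel chooses the permitted shortlist of largest total observed utility, and breaks ties using independent uniform numbers attached to the candidates. The multiplicative model of \cite{KR,CHMV} is the case where $f_t=\beta_tf^*$ on one group and $f_t=f^*$ elsewhere.

We do not prescribe what feedback the panel receives or how it updates $f_t$. We only ask that it learn about the people it shortlists.

\begin{definition}
The panel is \emph{$D$-accurate} if, under the rule in force,
\[
\E\sum_{t=1}^T\sum_{x\in S_t}\big(f_t(x)-f^*(x)\big)^2\le D .
\]
\end{definition}

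Two examples will be useful. A \emph{Bayesian panel} has a prior $\pi$ on a countable class of functions with values in $[0,1]$. For each $x\in S_t$, it sees the \emph{outcome} $f^*(x)+\zeta$, with independent standard Gaussian noise $\zeta$. It takes $f_t$ to be the posterior mean. The \emph{panel of \cite{CHMV}} has parameters $a_1,b>1$ and draws $\beta_t\sim\mathrm{Beta}(a_t,b)$. It then multiplies $a_t$ by the ratio of the shortlist's latent utility to its observed utility.

\begin{proposition}[\textbf{Accurate panels}]\label{prop:panels}
Under every rule, a Bayesian panel is $\frac52k\ln\frac1{\pi(f^*)}$-accurate, and the panel of \cite{CHMV} is $2k(b+\ln T)$-accurate.
\end{proposition}

\subsection{The random-group Rooney Rule}

The rule needs a rough description of how scarce talent is.

\begin{definition}
Let $Q:[0,1]\to[0,1]$ be concave and nondecreasing with $Q(0)=0$, and let $\kappa\ge1$. We say that $\cP$ is \emph{$\kappa$-regular with envelope $Q$} if $Q/\kappa\le Q_\cP\le Q$ on $(0,1]$.
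\end{definition}

If $\cP$ has a nonincreasing density on an interval $[a,1]$, then $Q_\cP$ is concave and $\cP$ is $1$-regular. This covers the uniform, truncated exponential, and truncated power-law distributions. A density between $c_1>0$ and $c_2$ on such an interval, as for a truncated normal, is $(c_2/c_1)$-regular with envelope $1\wedge(u/c_1)$.

Given an integer \emph{depth} $J\ge0$, define, for $j=0,\dots,J$,
\begin{equation}\label{eq:params}
u_j=2^{-j},\qquad m=u_J,\qquad \delta=Q(m),\qquad
A=\sum_{i=0}^J\frac{u_i}{Q(u_i)},\qquad
p_j=\frac{\delta}{A}\cdot\frac{u_j}{Q(u_j)^2}.
\end{equation}
Since $\delta\le Q(u_j)$, we have $\sum_jp_j\le1$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{The random-group Rooney Rule of order $\ell\in\{1,\dots,k\}$ and depth $J$.}

In each round, independently of everything else:
\begin{enumerate}
\item Draw $j\in\{0,\dots,J\}$ with probability $p_j$. With the remaining probability, or if $\ell2^j>n$, impose no constraint in this round.
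\item Draw a uniformly random set of $\ell2^j$ applicants.
\item Require the shortlist to contain at least $\ell$ members of this set.
\end{enumerate}}}
\end{center}

For uniform utilities, $p_j=2^{j-J}/(J+1)$. Each available size is then drawn with probability proportional to that size.

\subsection{Discussion of the model}

Accuracy says nothing about rejected candidates. An accurate panel can therefore remain badly biased, as Theorem~\ref{thm:fixed} shows. For a Bayesian panel, $D$ measures how unlikely the panel initially finds the truth. Because $D$ may grow with $T$, the definition also covers panels that learn slowly or imperfectly. The task of a rule is to turn accuracy on the shortlist into accuracy on everyone, at little cost.

\section{Theoretical results}\label{sec:results}

One quantity governs both our upper and lower bounds. For $q>0$, let
\[
H(q)=\frac1{F(q)}\,\E\Big[\frac1{G\vee q}\Big].
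\]
This function is continuous and nonincreasing, and $H(q)\ge1/q$. For $\eta>0$, define the \emph{critical shortfall} $\Delta(\eta)$ as the unique solution $q$ of
\[
q=\eta H(q).
\]
It is nondecreasing, tends to $0$ with $\eta$, and satisfies $\Delta(c\eta)\le c\Delta(\eta)$ for $c\ge1$. For uniform utilities, $H(q)=(1+\ln(1/q))/q$ on $(0,1]$. Hence $\Delta(\eta)=\Theta(\sqrt{\eta\ln(1/\eta)})$ for $\eta\le1/2$.

We measure the bias against a candidate by
\[
r_t(x)=\frac{|f_t(x)-f^*(x)|}{|f_t(x)-f^*(x)|+(G(x)\vee\delta)} .
\]
This is at least half of the absolute error. It is more demanding near the top, where small errors decide who is selected.

\begin{theorem}[\textbf{Fast learning with random groups}]\label{thm:main}
Let $\cP$ be $\kappa$-regular with envelope $Q$. Let $q=\Delta(D/(\ell T))$, $J=\lceil\log_2(1/F(q))\rceil$, and $n\ge k2^J$. Under the random-group Rooney Rule of order $\ell$ and depth $J$, every $D$-accurate panel satisfies
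\begin{equation}\label{eq:mainreg}
\Reg(T)\le C\kappa^2\,kTq .
\end{equation}
Moreover, for every $\rho>0$ and every group $\Gamma$ with $\nu_t(\Gamma)\ge\rho$ for all $t$,
\begin{equation}\label{eq:mainbias}
\frac1T\sum_{t=1}^T\E\Big[\E_{x\sim\nu_t}\big[r_t(x)^2\mid x\in\Gamma\big]\Big]\le C\kappa^2\,\frac{F(q)}{\rho}.
\end{equation}
\end{theorem}

Here $\Gamma$ is any measurable set of features. It need not be known to anyone.

The next result concerns arbitrary \emph{policies}. A policy knows the population and a class $\mathcal F$ that contains $f^*$. It sees all features of all applicants, and the outcomes of previously shortlisted candidates with standard Gaussian noise. It then chooses the shortlist in any way. A Bayesian panel combined with any quota, bonus, or subsidy computed from these data is a policy. Let $G_{(k:n)}$ denote the $k$-th smallest shortfall in a pool.

\begin{theorem}[\textbf{No policy does better}]\label{thm:lower}
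Let $\cP$ be any distribution as in Section~\ref{sec:model}, and let $q=\Delta(D/(kT))$. Suppose that $qH(q)\ge2$, $D\ge256$, and $kT\ln n\le e^{D/2}$. There are a fixed population $\nu$ and a class $\mathcal F$ of at most $e^D$ functions, each with distribution $\cP$ under $\nu$, such that every policy has, for some $f^*\in\mathcal F$,
\[
\Reg(T)\ge kT\Big(\frac q{2048}-\E[G_{(k:n)}]\Big).
\]
\end{theorem}

The last term tends to $0$ as $n$ grows. For uniform utilities it equals $k/(n+1)$.

\begin{corollary}[\textbf{Optimality of the rule}]\label{cor:opt}
Fix $k$ and a $\kappa$-regular $\cP$. Let $D\ge256$, let $T/D$ be sufficiently large, and let
\[
n_0(\cP,k,T/D)\le n\le\exp\big(e^{D/2}/(kT)\big)
\]
for a suitable threshold $n_0$. For the hardest population and class of at most $e^D$ functions, the minimax regret is $\Theta(T\Delta(D/T))$, with constants depending only on $k$ and $\kappa$. This rate is attained by a Bayesian panel with a uniform prior, under the random-group Rooney Rule with $\ell=1$.
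\end{corollary}

For uniform utilities the minimax regret is thus $\Theta(\sqrt{DT\ln(T/D)})$, and one can take $n_0=O_k(\sqrt{T/D})$. If $D\ge4\ln(kT)$, the upper limit on $n$ is at least $\exp(e^{D/4})$.

Finally, we turn to fixed groups. Give each candidate one of finitely many \emph{labels}, for example the intersection of all recorded attributes. A \emph{label-based rule} specifies, in each round, which vectors of label counts the shortlist may have. It may be randomized and adaptive. The usual Rooney Rule, intersectional quotas, and the absence of any constraint are all label-based.

\begin{theorem}[\textbf{Slow learning with fixed groups}]\label{thm:fixed}
Suppose that utilities are $\Unif$ and independent of labels, that each label has probability at least $\rho$, and that $\rho n\ge16k$. There is a $2k$-accurate Bayesian panel such that, under every label-based rule and for all $T\le\frac\rho2e^{\rho n/32}$, with probability at least $1/2$ no candidate with utility above $3/4$ is shortlisted in the first $T$ rounds. In particular, $\Reg(T)\ge kT/16$.
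\end{theorem}

\subsection{Qualitative predictions}

\paragraph{Effect of $D$.}
Suppose that utilities are uniform, $k$ is fixed, and the panel's root-mean-square error on shortlisted candidates is at most $\varepsilon\le1/2$. Then $D=kT\varepsilon^2$, and the regret per seat is $O(\varepsilon\sqrt{\ln(1/\varepsilon)})$. Under the rule, a panel that is right about the people it selects is almost as right about whom to select.

\paragraph{Effect of $\rho$.}
The rule does not depend on group shares, and neither does the regret bound. Suppose that utilities are uniform, both overall and in $\Gamma$, and that $f_t=\beta_tf^*$ on $\Gamma$. If $1-\beta_t\ge2\delta$, then every member of $\Gamma$ with $G\le(1-\beta_t)/2$ has $r_t\ge1/2$. So \eqref{eq:mainbias} bounds the time average of $\E[1-\beta_t]$ by $O(q/\rho)$.

\paragraph{Effect of $\cP$.}
Let $F(q)=q^\alpha$ on $[0,1]$ with $\alpha>1$. Then $H(q)=\Theta_\alpha(q^{-\alpha})$, and the optimal regret has order $D^{1/(\alpha+1)}T^{\alpha/(\alpha+1)}$. The rule has $p_j\propto2^{j(2/\alpha-1)}$. The scarcer top candidates are, the more weight it puts on small groups.

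\subsection{Generalizations of our theoretical results}

\subsubsection{Generalizing to all pool sizes}
When $T$ is very large compared with $n$, even the best candidate in a pool has a shortfall above $q$. For uniform utilities, the guarantee survives because regret is measured against that candidate.

\begin{theorem}[\textbf{All pool sizes}]\label{thm:small}
Let $\cP=\Unif$, $Q(u)=u$, and $T\ge2D$. Choose $q$ and $J$ as in Theorem~\ref{thm:main}. For every $n\ge k$, every $D$-accurate panel under the random-group rule satisfies
\[
\Reg(T)\le Ck^2Tq
\qquad\text{and}\qquad
\frac1T\sum_{t=1}^T\E\,\E_{x\sim\nu_t}\big[(f_t(x)-f^*(x))^2\big]\le Cq .
\]
\end{theorem}

The proof bounds each round separately, by \eqref{eq:smallround}, so the depth may increase over time. With $J=\lceil\frac12\log_2(t/\ln(et))\rceil$ in round $t$, the regret is $O_k((1+D)\sqrt{T\ln(eT)})$. This version needs neither $D$ nor $T$.

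\subsubsection{Generalizing to all utility distributions}
The critical shortfall also gives an upper bound without regularity, if the policy maker can read the panel's scores.

\begin{theorem}[\textbf{All utility distributions}]\label{thm:all}
Let $\cP$ be any distribution as in Section~\ref{sec:model}. Suppose that $q=\Delta(D/(kT))\le1$ and $\lfloor n/k\rfloor\ge8\ln(2/q)/F(q)$. There is a lottery, depending only on $q$ and the observed utilities, under which every $D$-accurate panel has $\Reg(T)\le37kTq$.
\end{theorem}

For fixed $k$ and in the common range of $n$ and $D$, this matches Theorem~\ref{thm:lower} whenever $qH(q)\ge2$. In the remaining case, the upper bound is already $O(\sqrt{DkT})$.

\subsubsection{Generalizing to contextual bandits}
The proof of Theorem~\ref{thm:main} is unchanged if shortfalls are measured from a top value that is unknown and varies between rounds. Take $k=\ell=1$, and let a candidate be the current context together with an action drawn from a base measure. Let the panel be an online regression algorithm with square-loss regret $D$ against a class containing $f^*$. Such a panel is $D$-accurate~\cite{FR}. The rule then says: \emph{play the best predicted action among a random number of random actions.}

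Suppose that, in every context, the gap between a random action and the best one has distribution function $q^\alpha$. The regret is $O(\sqrt{DT\ln(T/D)})$ for $\alpha=1$, and $O_\alpha(D^{1/(\alpha+1)}T^{\alpha/(\alpha+1)})$ for $\alpha>1$. The bound of \cite{ZM} gives order $D^{1/(\alpha+2)}T^{(\alpha+1)/(\alpha+2)}$ in these cases.

\section{Overview of proof techniques}

\subsection{Proof sketch of Theorem~\ref{thm:main}}
Consider uniform utilities. Suppose that the panel ranks an excellent candidate behind a $v$-fraction of the population. We would expect its squared error on this candidate to be about $v^2$. To make all such mistakes equally visible, rank $v$ should be sampled with density proportional to $1/v^2$. The panel's favorite in a random group of size $s$ has rank about $1/s$, so a mixture of sizes produces this density (Lemma~\ref{lem:exposure}). Sampling rank $v$ costs about $v$, and the integral $\int_m^1v\cdot v^{-2}\,dv$ explains the logarithm in the rate.

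The difficulty is that a large error in rank need not be a large error in value. The panel could compress its scale and give similar scores to very different candidates. The rule cannot see this. However, a panel that compresses its top $v$-fraction must overrate at least half of those candidates, and the rule exposes that error too. This bounds the bias $r_t$ over the whole population (Lemma~\ref{lem:bias}). A small bias implies that the panel's favorites are good (Lemma~\ref{lem:favorites}), which bounds the cost of both reserved and unreserved seats.

\subsection{Proof sketch of Theorem~\ref{thm:lower}}
Each candidate has an apparent shortfall $z>q$. Under each of about $e^D$ hypotheses, independently, the candidate is secretly excellent with odds proportional to $1/z$. With these odds, no value of $z$ yields more than $O(1/H(q))$ information per unit of utility lost. Identifying the true hypothesis requires about $D$ nats, and so costs $\Omega(DH(q))$.

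A policy might try to do better by inspecting which hypotheses favor which candidates. But its choices carry at most $kT\ln n$ nats in total, so they are nearly independent of a typical hypothesis. A change of measure makes this precise.

\section{Limitations}

\paragraph{Model.}
The panel must be willing to learn, and must be able to measure performance without systematic bias. The rule does nothing about deliberate discrimination. It also guarantees no representation in any particular round, so it does not replace policies with that aim.

\paragraph{Theoretical results.}
The constants are large, and the dependence on $k$ is not tight. The rule needs an envelope $Q$, and we do not claim that it is optimal for irregular distributions. Small pools are covered only for uniform utilities. The lower bound is a worst case over classes, and needs $D$ to be at least logarithmic in $T$. Particular classes can be easier.

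\section{Proofs of main theoretical results}

\subsection{Additional notation}\label{sec:notation}
Extend $Q$ by setting $Q(u)=Q(1)$ for $u>1$. By concavity, $Q$ is subadditive and $Q(cu)\le cQ(u)$ for $c\ge1$.

Fix a round and condition on the past, including $\nu_t$ and $f_t$. For $x\sim\nu_t$, let $U=F(G(x))$ be its \emph{true rank}. Let its \emph{perceived rank} $V$ be the probability that the panel prefers a fresh candidate to $x$, taking tie-breaking into account. Both are uniform on $[0,1]$, and smaller is better. Almost surely, $G=Q_\cP(U)$ and $1-f_t(x)=g(V)$, where $g$ is the nondecreasing quantile function of $1-f_t(x)$. Define
\[
e=g(V)-G,\qquad r=\frac{|e|}{|e|+(G\vee\delta)},\qquad
B=\E[r^2],\qquad \Psi=\E\Big[\frac{e^2}{Q(V\vee m)^2}\Big].
\]
Let $\Err=\E\sum_{x\in S_t}e(x)^2$, with the same conditioning. The expected sum of $\Err$ over all rounds is at most $D$.

Let $\Top$ be the panel's $k$ favorites in the pool. Let $\Res$ be its $\ell$ favorites in the random group, with $\Res=\emptyset$ if there is no constraint. The shortlist consists of $\Res$ and the panel's favorites among the rest. Hence
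\begin{equation}\label{eq:shortlist}
\Res\subseteq S_t\subseteq\Res\cup\Top .
\end{equation}

We use the following Chernoff bounds. A sum of independent $[0,1]$-valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/8)$. It is at least $2\mu$ with probability at most $\exp(-\mu/3)$.

\subsection{Proof of Theorem~\ref{thm:main}}
We state three lemmas, deduce the theorem, and then prove the lemmas. The second and third do not involve the rule. They hold for any $m\in(0,1]$, with $\delta=Q(m)$.

\begin{lemma}[\textbf{The rule exposes errors at every rank}]\label{lem:exposure}
If $n\ge\ell2^J$, then $\Psi\le\frac{32A}{\ell\delta}\Err$.
\end{lemma}

\begin{lemma}[\textbf{Upper bound on the bias}]\label{lem:bias}
$B\le48\kappa^2\Psi$.
\end{lemma}

\begin{lemma}[\textbf{The panel's favorites are good}]\label{lem:favorites}
Almost surely, $G\le2Q(V+m+4B)+|e|$.
\end{lemma}

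\begin{proof}[Proof of Theorem~\ref{thm:main} (assuming the lemmas)]
If $F(q)=1$, both claims are trivial, since $G\le q$ and $r_t\le1$. Assume that $F(q)<1$, so that $m\le F(q)<2m\le1$. Then $Q_\cP(m)\le q\le Q_\cP(2m)$, and therefore
\begin{equation}\label{eq:deltaq}
q/2\le\delta\le\kappa q .
\end{equation}
For $u\in(u_j/2,u_j]$ with $j\le J$, we have $Q_\cP(u)\vee q\le2Q(u_j)$. Integrating over these intervals gives $\E[1/(G\vee q)]\ge A/4$. Also, each term in the sum defining $A$ is at least $m/\delta$. Hence
\begin{equation}\label{eq:AH}
\frac{J+1}{\delta}\le\frac Am\le8H(q).
\end{equation}

Lemmas~\ref{lem:exposure} and~\ref{lem:bias} give
\begin{equation}\label{eq:B}
B\le1536\,\kappa^2\frac{A}{\ell\delta}\Err .
\end{equation}
By \eqref{eq:deltaq} and \eqref{eq:AH}, $A/\delta\le16F(q)H(q)/q=16F(q)\ell T/D$. Sum \eqref{eq:B} over rounds and use $\E[r^2\mid x\in\Gamma]\le B/\rho$. This proves \eqref{eq:mainbias}.

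For the regret, note that $Q(V+m+4B)\le Q(V)+\delta(1+4B/m)$ and $|e|\le\delta+e^2/(4\delta)$. By Lemma~\ref{lem:favorites},
\begin{equation}\label{eq:pointwise}
G\le2Q(V)+3\delta+\frac{8\delta B}{m}+\frac{e^2}{4\delta}.
\end{equation}
The $i$-th smallest of $s$ uniform variables has mean $i/(s+1)$. So each member of $\Top$ has expected perceived rank at most $k/(n+1)\le m$. Given $j$, each member of $\Res$ has expected perceived rank at most $u_j$. Jensen's inequality and \eqref{eq:shortlist} give
\[
\E\sum_{x\in S_t}Q(V)\le k\delta+\ell\sum_jp_jQ(u_j)=(k+\ell)\delta\le2k\delta .
\]
Now sum \eqref{eq:pointwise} over the shortlist, and use \eqref{eq:B} and $1/\delta\le A/m$:
\[
\E\sum_{x\in S_t}G(x)\le7k\delta+C\kappa^2\,\frac k\ell\cdot\frac Am\,\Err .
\]
The left side bounds the regret of the round. Summing over rounds and using \eqref{eq:deltaq} and \eqref{eq:AH}, we get
\[
\Reg(T)\le7\kappa kTq+C\kappa^2\frac k\ell DH(q).
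\]
Since $DH(q)=\ell Tq$, this proves \eqref{eq:mainreg}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:exposure}}
\begin{proof}
Given $j$, the group consists of $\ell2^j$ independent draws from $\nu_t$. A member is in $\Res$ when at most $\ell-1$ other members are preferred to it. Hence $\Err\ge\E[e^2w(V)]$, where
\[
w(v)=\sum_{j=0}^Jp_j\,\ell2^j\,\Pr\big[\Bin(\ell2^j-1,v)\le\ell-1\big].
\]
The probability equals $1$ when $j=0$. By Markov's inequality, it is at least $1/2$ when $v\le u_j/2$.

Given $v$, choose the largest $j\le J$ with $u_j\ge2(v\vee m)$, or $j=0$ if there is none. In either case the probability is at least $1/2$ and $u_j\le4(v\vee m)$. Keeping only this term,
\[
w(v)\ge\frac{p_j\ell}{2u_j}=\frac{\ell\delta}{2A\,Q(u_j)^2}\ge\frac{\ell\delta}{32A\,Q(v\vee m)^2}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:bias}}
\begin{proof}
Call a rank $v$ \emph{compressed} if $v>m$ and $g(v)<Q(v)/(4\kappa)$. Let $v$ be compressed. The event $\{V\le v,\ U>v/2\}$ has probability at least $v/2$. On this event,
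\[
G\ge\frac{Q(v/2)}\kappa\ge\frac{Q(v)}{2\kappa}
\qquad\text{and}\qquad
g(V)<\frac{Q(v)}{4\kappa}.
\]
So $|e|\ge Q(v)/(4\kappa)\ge Q(V\vee m)/(4\kappa)$ there, and $\Psi\ge v/(32\kappa^2)$. All compressed ranks therefore lie in $[0,32\kappa^2\Psi]$. Since $r\le1$, they contribute at most $32\kappa^2\Psi$ to $B$.

Suppose now that $V$ is not compressed. If $V\le m$, then $Q(V\vee m)=\delta$. Otherwise, $Q(V)\le4\kappa g(V)\le4\kappa(G+|e|)$. In both cases,
\[
Q(V\vee m)\le4\kappa\big(|e|+(G\vee\delta)\big).
\]
Hence $r^2\le16\kappa^2e^2/Q(V\vee m)^2$, and these ranks contribute at most $16\kappa^2\Psi$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:favorites}}
\begin{proof}
If $V+m+4B\ge1$, the claim follows from $G\le Q(1)$. Since $G\le g(V)+|e|$, it remains to show that $g(v)\le2Q(u)$ whenever $u=v+m+4B<1$.

Suppose that $g(v)>2Q(u)$. The event $\{U\le u,\ V>v\}$ has probability at least $u-v>4B$. On this event, $G\vee\delta\le Q(u)$ and $e\ge g(v)-G>Q(u)$, so $r>1/2$. This gives $\E[r^2]>B$, a contradiction.
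\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $N=kT$, and let
\[
W=H(q)-\frac1q=\frac{\E[1/G;\,G>q]}{F(q)} .
\]
The assumption $qH(q)\ge2$ implies $q<1$, $qW\ge1$, and $H(q)/2\le W\le H(q)$. Set $R=DW/256$. Since $DH(q)=Nq$ and $D\ge256$,
\begin{equation}\label{eq:R}
R\ge1\qquad\text{and}\qquad Nq/512\le R\le Nq .
\end{equation}

\paragraph{Step 1: The population.}
For $z>q$, let $\lambda(z)=1/(zW)\le1$ and $\theta(z)=\lambda(z)/(1+\lambda(z))\le1/2$. By the definition of $W$, $\int_{z>q}\lambda\,dF=F(q)$. So $(1+\lambda)\,dF$ is a probability measure on $(q,1]$.

Let $M=\lfloor\exp(D)\rfloor$. A candidate has features $(z,z',\xi_1,\dots,\xi_M)$. Here $z$ is drawn from the measure just defined, and $z'$ is drawn independently from the law of $G$ given $G\le q$. Given these, the bits $\xi_i$ are independent with mean $\theta(z)$. The $i$-th function in $\mathcal F$ equals $1-z'$ if $\xi_i=1$, and $1-z$ otherwise.

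We have $(1-\theta)(1+\lambda)=1$ and $\int_{z>q}\theta(1+\lambda)\,dF=F(q)$. Hence each function has distribution $\cP$. Let the true index $I$ be uniform. It suffices to show that the expected total shortfall of the shortlisted candidates is at least $R/4$. The theorem then follows from \eqref{eq:R}, because the best shortlists have expected total shortfall at most $N\E[G_{(k:n)}]$.

Condition on the policy's random seed and on the pairs $(z,z')$ of all $nT$ candidates. Let $\Xi_i\in\{0,1\}^{nT}$ list the $i$-th bits of all candidates. The vectors $\Xi_1,\dots,\Xi_M$ are independent and have a common product law $\mu$.

List the shortlisted candidates round by round as $a_1,\dots,a_N$, identifying each by its round and its position in the pool. They are distinct. Let $z_s,z'_s$, and $Y_s$ be the two shortfalls and the outcome of $a_s$, and let $\sigma_s$ be its bit in $\Xi_I$. Let $\tau$ be the first index with $\sum_{s\le\tau}z_s\ge R$. By \eqref{eq:R}, $\tau\le N$ and $\sum_{s\le\tau}z_s\le2R$. Define
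\[
\Pi=(a_1,Y_1,\dots,a_\tau,Y_\tau),\qquad X=\sum_{s\le\tau}z_s(1-\sigma_s)\in[0,2R].
\]
The total shortfall is at least $X$.

\paragraph{Step 2: The choices are nearly independent of a typical hypothesis.}
Let $P$ be the true law of $(\Xi_I,\Pi)$. Let $P_0$ be its law when the same policy is instead given the outcomes $Y_s=1-z_s+\zeta_s$, with independent standard Gaussian $\zeta_s$. Writing $\phi$ for the standard Gaussian density,
\[
\frac{dP}{dP_0}=L:=\prod_{s\le\tau}\frac{\phi\big(Y_s-1+z_s-\sigma_s(z_s-z_s')\big)}{\phi(Y_s-1+z_s)} .
\]
Indeed, $L$ is the likelihood ratio for $(I,\Xi_1,\dots,\Xi_M,\Pi)$, and it depends only on $(\Xi_I,\Pi)$.

In the modified process, $\Pi$ is determined by the noise and the sequence of choices. The noise is independent of the bits, and the sequence of choices takes at most $n^N$ values. So the mutual information between $\Pi$ and $(\Xi_1,\dots,\Xi_M)$ is at most $N\ln n$. Since the $\Xi_i$ are independent, the $M$ mutual informations between $\Pi$ and the individual $\Xi_i$ also sum to at most $N\ln n$. (This is the usual direct-sum step of information complexity~\cite{BJKS}.)

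Let $P_1$ be the product of $\mu$ and the $P_0$-law of $\Pi$. In the modified process, $I$ is independent of everything else. Convexity of relative entropy therefore gives $\mathrm{KL}(P_0\|P_1)\le N\ln n/M$. By Pinsker's inequality and $2M\ge\exp(D)$,
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_0,P_1)\le\sqrt{\frac{N\ln n}{2M}}\le\exp(-D/4).
\end{equation}

\paragraph{Step 3: Choices that ignore the bits gain little information.}
Define $P_2$ by $dP_2=L\,dP_1$. It is the law of the following process. First draw $\Xi_I\sim\mu$. At each step up to $\tau$, draw $a_s$ from its $P_0$-conditional law given the earlier choices and outcomes. Then draw $Y_s$ with unit variance and mean $1-z_s+\sigma_s(z_s-z'_s)$.

In this process, a candidate's bit has no effect until that candidate is chosen. So, given $a_s$ and all earlier choices, bits $\sigma_{s'}$, and outcomes, the bit $\sigma_s$ has mean $\theta(z_s)$. The event $\{s\le\tau\}$ is determined by the earlier choices. Writing $\E_i$ for expectation under $P_i$, we obtain
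\[
\E_2[X]=\E_2\sum_{s\le\tau}z_s(1-\theta(z_s))\ge\frac R2
\]
and
\[
\E_2[\ln L]=\frac12\E_2\sum_{s\le\tau}\theta(z_s)(z_s-z'_s)^2\le\frac1{2W}\E_2\sum_{s\le\tau}z_s\le\frac RW=\frac D{256}.
\]
Also $\E_2[(-\ln L)_+]=\E_1[L(-\ln L)_+]\le1$, so $\E_2[(\ln L)_+]\le D/128$. With $K=\exp(D/8)$, Markov's inequality gives $P_2(L>K)\le1/16$.

\paragraph{Step 4: Returning to the true process.}
The function $LX\mathbf 1_{L\le K}$ takes values in $[0,2RK]$. By \eqref{eq:tv},
\begin{align*}
\E_P[X]&\ge\E_0[LX;L\le K]\\
&\ge\E_1[LX;L\le K]-2R\exp(-D/8)\\
&=\E_2[X;L\le K]-2R\exp(-D/8)\\
&\ge\frac R2-\frac{2R}{16}-\frac{2R}{16}=\frac R4 .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Corollary~\ref{cor:opt}}
\begin{proof}
Inequalities \eqref{eq:deltaq} and \eqref{eq:AH} hold for every $q$ with $F(q)<1$, where $J=\lceil\log_2(1/F(q))\rceil$. They give $qH(q)\ge(J+1)/(8\kappa)$, which tends to infinity as $q\to0$. So Theorem~\ref{thm:lower} applies once $T/D$ is large. Choose $n_0$ so that $\E[G_{(k:n)}]\le\Delta(D/(kT))/4096$ for all $n\ge n_0$. The minimax regret is then at least
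\[
kT\Delta(D/(kT))/4096\ge T\Delta(D/T)/4096 .
\]
By Proposition~\ref{prop:panels}, the Bayesian panel with a uniform prior is $\frac52kD$-accurate. Increase $n_0$ so that Theorem~\ref{thm:main} applies to this panel with $\ell=1$. Its regret is at most $C\kappa^2kT\Delta(5kD/(2T))\le C\kappa^2k^2T\Delta(D/T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
Let the features be a label and a uniform number $y$, with $f^*=y$. Give the panel prior probability $1/2$ on each of $f^*$ and $y\mathbf 1_{y\le3/4}$. It is $2k$-accurate by Proposition~\ref{prop:panels}. Until a candidate with $y>3/4$ is shortlisted, the posterior does not change, and every such candidate has observed utility at most $1/2$.

For each label and round, the number of candidates with that label and $y\in(1/2,3/4]$ has mean at least $\rho n/4\ge2k$. It is below $k$ with probability at most $\exp(-\rho n/32)$. There are at most $1/\rho$ labels. So, with probability at least $1/2$, all of these numbers are at least $k$.

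On this event, consider the first shortlist that contains a candidate with $y>3/4$. That candidate can be exchanged for an unselected one with the same label and a larger observed utility. The exchange preserves the label counts, which contradicts the panel's choice. Hence there is no such shortlist. It follows that $\Reg(T)\ge kT(1/8-k/(n+1))\ge kT/16$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:panels}}
\begin{proof}
For the Bayesian panel we use the standard telescoping argument. Let $\pi_t$ be the posterior before round $t$. Given the past and $S_t$, the expectation of $\ln(\pi_{t+1}(f^*)/\pi_t(f^*))$ is the relative entropy $d_t$ of the true law of the outcomes with respect to the panel's predictive law. Hence $\sum_t\E[d_t]\le\ln(1/\pi(f^*))$.

Fix $x\in S_t$, with outcome $Y$. By Hoeffding's lemma, the predictive law satisfies $\ln\E[\exp(c(Y-f_t(x)))]\le5c^2/8$ for all real $c$. The variational formula for relative entropy gives
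\[
d_t\ge\sup_c\big\{c(f^*(x)-f_t(x))-5c^2/8\big\}=\tfrac25(f^*(x)-f_t(x))^2 .
\]
Summing over $x\in S_t$ and over $t$ proves the first claim.

For the panel of \cite{CHMV}, let $\Sigma_t\le k$ and $\widetilde\Sigma_t$ be the latent and observed utilities of $S_t$. Each individual error $f^*(x)-f_t(x)$ lies in $[0,1-\beta_t]$. Since $a_{t+1}=a_t\Sigma_t/\widetilde\Sigma_t$,
\[
\sum_{x\in S_t}(f^*(x)-f_t(x))^2\le(1-\beta_t)(\Sigma_t-\widetilde\Sigma_t)\le k\gamma_t\Big(\frac1{a_t}-\frac1{a_{t+1}}\Big),
\]
where $\gamma_t=a_t(1-\beta_t)$. The total error is thus at most $k\max_t\gamma_t$. Given the past, $1-\beta_t\sim\mathrm{Beta}(b,a_t)$, so $\E[\gamma_t^i]\le b(b+1)\cdots(b+i-1)$ for all $i\ge1$. These are the moments of a gamma variable with shape $b$, so $\E[\exp(\gamma_t/2)]\le2^b$. By Jensen's inequality, $\E[\max_t\gamma_t]\le2\ln(T2^b)\le2(b+\ln T)$.
\end{proof}

\section{Proofs of generalizations of theoretical results}

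\subsection{Generalization to all pool sizes}
Here $G=U$, $\delta=m=2^{-J}$, and $A=J+1$. If $n\ge k2^J$, Theorem~\ref{thm:small} follows from Theorem~\ref{thm:main}. Assume that $k\le n<k2^J$.

Let $J'$ be the largest $j\le J$ with $\ell2^j\le n$, and let $m'=2^{-J'}$. Then $m'\le2k/n$. Define $r'$, $B'$, and $\Psi'$ as in Section~\ref{sec:notation}, with $m'$ in place of both $m$ and $\delta$. Repeat the proof of Lemma~\ref{lem:exposure} with $J'$ and $m'$, keeping the same $p_j$, and apply Lemmas~\ref{lem:bias} and~\ref{lem:favorites} with $m'$. This gives
\begin{equation}\label{eq:primes}
\Psi'\le\frac{32A}{\ell\delta}\Err,\qquad B'\le48\Psi',\qquad U\le2V+2m'+8B'+|e| .
\end{equation}
To compete with the best candidates in the pool, we need the following cancellation.

\begin{lemma}[\textbf{Errors in rank cancel to first order}]\label{lem:cancel}
For all $y\in[m',1]$, we have $\E[(U-V)(y-V)_+]\le Cy^2\Psi'$.
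\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:small} (assuming Lemma~\ref{lem:cancel})]
If $n=k$, there is no regret, so let $n>k$. The sum of the $k$ smallest true ranks has the same expectation as the sum of the $k$ smallest perceived ranks. By \eqref{eq:shortlist}, the regret of a round is at most
\[
\E\sum_{x\in\Res}U+\E\sum_{x\in\Top}(U-V).
\]
By \eqref{eq:primes}, the first term is at most
\[
\ell\sum_{j\le J'}p_j(4u_j+8B'+\delta)+\frac{\Err}{4\delta}\le5\ell\delta+8\ell B'+\frac{\Err}{4\delta}.
\]

The second term is $\E[(U-V)\varphi(V)]$, where $\varphi(v)=n\Pr[\Bin(n-1,v)\le k-1]$. Let $Z$ be the $k$-th smallest of $n-2$ independent uniform variables, with $Z=1$ if $k=n-1$. Then $\E[Z^2]=k(k+1)/(n(n-1))$, and for $v\in(0,1)$,
\[
0\le-\varphi'(v)=n(n-1)\Pr[\Bin(n-2,v)=k-1]\le n(n-1)\Pr[Z>v].
\]
Let $h(v)=\E[U-V;V\le v]$. It is nonnegative, because the integral of $U$ over any event of probability $v$ is at least $v^2/2$. Also $\int_0^yh=\E[(U-V)(y-V)_+]$. Since $\varphi(1)=0$, Lemma~\ref{lem:cancel} gives
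\begin{align*}
\E[(U-V)\varphi(V)]&=\int_0^1h(v)(-\varphi'(v))\,dv\le n(n-1)\,\E\int_0^{Z\vee m'}h(v)\,dv\\
&\le Cn(n-1)\,\E[(Z\vee m')^2]\,\Psi'\le Ck^2\Psi' .
\end{align*}

By \eqref{eq:primes}, the regret of a round is therefore at most
\begin{equation}\label{eq:smallround}
C\Big(k\delta+\frac{k^2A}{\ell\delta}\Err\Big).
\end{equation}
The proof of Theorem~\ref{thm:main} gives the same bound when $n\ge k2^J$. Now sum over rounds, using $\delta\le q$ and $A/\delta\le8H(q)=8\ell Tq/D$. This proves the regret bound. The second claim follows, for every $n\ge k$, from $\E[e^2]\le\Psi'$ and \eqref{eq:primes}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Note that $\E[e^2;V\le y]\le y^2\Psi'$. By \eqref{eq:primes}, $U\le4y+8B'+|e|$ whenever $V\le y$.

\emph{Case A ($B'\ge y$).} Using $|e|\le y+e^2/y$,
\[
\E[(U-V)(y-V)_+]\le y\,\E[U;V\le y]\le13y^2B'+y^2\Psi'\le Cy^2\Psi'.
\]

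\emph{Case B ($B'<y$).} We first show that, for every $c\ge m'$,
\begin{equation}\label{eq:trunc}
\E[(U\wedge c-V\wedge c)^2]\le36c^2B'.
\end{equation}
If $g(V)\wedge c\ne U\wedge c$, then $U\le c+|e|$, and so $r'\ge|e|/(c+2|e|)\ge(|e|\wedge c)/(3c)$. Hence $\E[(g(V)\wedge c-U\wedge c)^2]\le9c^2B'$. The variables $U\wedge c$ and $V\wedge c$ have the same law, and $g(V)\wedge c$ is nondecreasing in $V$. By the rearrangement inequality, replacing $U\wedge c$ with $V\wedge c$ does not increase this expectation. The triangle inequality in $L^2$ now gives \eqref{eq:trunc}.

Since $U\wedge y$ and $V\wedge y$ have the same law, expanding the square shows that
\[
\E[(U-V)(y-V)_+]=\tfrac12\E[(U\wedge y-V\wedge y)^2]+\E[(U-y)_+(y-V)_+].
\]
The first term is at most $18y^2B'$. For the second, let $c=24y$ and suppose that $V\le y<U$. If $U\le c$, the product is at most $(U\wedge c-V\wedge c)^2$. If $U>c$, then $U\le12y+|e|$ gives $|e|\ge U/2\ge12y$, so the product is at most $Uy\le e^2$. The second term is therefore at most $36c^2B'+y^2\Psi'$. The lemma follows from $B'\le48\Psi'$.
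\end{proof}

\subsection{Generalization to all utility distributions}
\begin{proof}[Proof of Theorem~\ref{thm:all}]
Write $\widehat G=1-f_t$ and $e=\widehat G-G$. Take $k$ disjoint blocks of $n'=\lfloor n/k\rfloor$ applicants, and shortlist one candidate from each. If a block has a candidate with $\widehat G\le2q$, choose one. Otherwise, choose $x$ with probability $\widehat G(x)^{-2}/Z$, where $Z=\sum_x\widehat G(x)^{-2}$. All sums are over the block.

Let $n_q$ be the number of candidates in the block with $G\le q$. The variables $q/(G\vee q)$ lie in $[0,1]$ and have mean at least $F(q)$. By the Chernoff bounds, except with probability $q$,
\[
n_q\ge n'F(q)/2\qquad\text{and}\qquad\sum_x\frac1{G\vee q}\le2n'F(q)H(q)\le4n_qH(q).
\]
Fix a block with these properties, and let $\varepsilon^2$ be the expected squared error on its chosen candidate. We bound the expected value of $\widehat G$ for that candidate. In the first case of the lottery, it is at most $2q$.

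In the second case, every candidate has $\widehat G>2q$. Those with $G\le q$ have $|e|\ge\widehat G/2$, so
\[
Z\varepsilon^2=\sum_x e^2/\widehat G^2\ge n_q/4 .
\]
If $G\le2\widehat G$, then $1/\widehat G\le2/(G\vee q)$. If $G>2\widehat G$, then $|e|>\widehat G$, and so $1/\widehat G\le e^2/(2q\widehat G^2)$. The expected value of $\widehat G$ is therefore
\[
\frac1Z\sum_x\frac1{\widehat G}\le\frac{8n_qH(q)}Z+\frac{\varepsilon^2}{2q}\le\Big(32H(q)+\frac1{2q}\Big)\varepsilon^2 .
\]

Finally, $G\le\widehat G+q+e^2/(4q)$ and $H(q)\ge1/q$. In both cases, the expected shortfall of the chosen candidate is at most $3q+33H(q)\varepsilon^2$. The exceptional event adds at most $q$ per seat. Summing over blocks and rounds gives $\Reg(T)\le4kTq+33DH(q)=37kTq$.
\end{proof}

\section{Conclusion}

The Rooney Rule teaches a panel by making it consider its favorite members of a set that it did not choose. With a fixed set, this can leave biases within the set untouched. With a random set of random size, it exposes errors throughout the panel's ranking. For regular utility distributions and a fixed shortlist size, the worst-case cost is then within a constant factor of what any intervention must pay.

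It remains open to find the best dependence on $k$, and the best rate for irregular distributions when scores cannot be read. It would also be useful to test the rule on human panels, for which the repeated-selection experiment of \cite{CHMV} offers a design.

\begin{thebibliography}{99}
\bibitem{AL} N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68(4), 2004.
\bibitem{BHJK} M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. In \emph{NeurIPS}, 2020. arXiv:2002.10121.
\bibitem{Berry} D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp. Bandit problems with infinitely many arms. \emph{Annals of Statistics}, 25(5), 1997.
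\bibitem{CHMV} L. E. Celis, C. Hays, A. Mehrotra, and N. K. Vishnoi. The effect of the Rooney Rule on implicit bias in the long term. In \emph{FAccT}, 2021. arXiv:2010.10992.
\bibitem{CMV} L. E. Celis, A. Mehrotra, and N. K. Vishnoi. Interventions for ranking in the presence of implicit bias. In \emph{FAT*}, 2020.
\bibitem{FR} D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020. arXiv:2002.04926.
\bibitem{GD} D. E. Goldberg and K. Deb. A comparative analysis of selection schemes used in genetic algorithms. In \emph{Foundations of Genetic Algorithms}, 1991.
\bibitem{Kil} N. Kilbertus, M. Gomez Rodriguez, B. Sch\"olkopf, K. Muandet, and I. Valera. Fair decisions despite imperfect predictions. In \emph{AISTATS}, 2020.
\bibitem{KR} J. Kleinberg and M. Raghavan. Selection problems in the presence of implicit bias. In \emph{ITCS}, 2018. arXiv:1801.03533.
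\bibitem{KN} J. Komiyama and S. Noda. On statistical discrimination as a failure of social learning: A multi-armed bandit approach. arXiv:2010.01079.
\bibitem{KLSZ} A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. \emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1902.01520.
\bibitem{LRB} D. Li, L. Raymond, and P. Bergman. Hiring as exploration. arXiv:2411.03616.
\bibitem{MPV} A. Mehrotra, B. S. R. Pradelski, and N. K. Vishnoi. Selection in the presence of implicit bias: The advantage of intersectional constraints. In \emph{FAccT}, 2022.
\bibitem{WAM} Y. Wang, J.-Y. Audibert, and R. Munos. Algorithms for infinitely many-armed bandits. In \emph{NeurIPS}, 2008.
\bibitem{ZM} Y. Zhu and P. Mineiro. Contextual bandits with smooth regret: Efficient learning in continuous action spaces. In \emph{ICML}, 2022. arXiv:2207.05849.
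\end{thebibliography}

\end{document}
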